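\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wto}{\overset{w}{\rightarrow}}

\title{Parameter estimation for the FOU$(p)$ process with the same lambda: necessary and sufficient sampling conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kalemkerian proposed an explicit estimator of $\lambda$ for the FOU$(\lambda^{(p)},\sigma,H)$ process, and stated its $\sqrt T$-asymptotic normality for $1/2<H<3/4$ and a fine equispaced sample of $[0,T]$. We determine exactly which samples allow such a conclusion. The observation times are arbitrary, with gaps $\Delta_i$, the data may have an unknown mean and measurement errors, and $\sigma$ and $H\in(0,1)$ are unknown. We prove that $\lambda$ can be estimated at rate $\sqrt T$ if and only if $\sum_i\min(\Delta_i,1)$ is of order $T$. The smallest possible asymptotic variance, $2\lambda/p^2$, can be attained if and only if $\sum_i\Delta_i\min(\Delta_i,1)=o(T)$. For Kalemkerian's own estimator we extend the limit theorem to all $H$ when $p\ge2$, compute the variance, and show that the limit is a centered Gaussian if and only if the step satisfies $T\Delta^4\log^2\Delta\to0$. This corrects his hypothesis on the step. An explicit modification works for every polynomially decreasing step.
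\end{abstract}

AMS: 62M10

\section{Introduction}\label{introduction}

The FOU$(p)$ processes of Kalemkerian and Le\'on \cite{KL} are stationary Gaussian processes, built by passing a fractional Brownian motion with scale $\sigma$ and Hurst parameter $H$ through $p$ Ornstein--Uhlenbeck filters. The case $p=1$ is the fractional Ornstein--Uhlenbeck process. A weighted Whittle estimator of the rates of the filters is asymptotically normal for a continuous record \cite{KL}, and its discretization is consistent under restrictions on $H$ and on the step \cite{K20}. When all the filters share one rate $\lambda$, Kalemkerian \cite{K22} inverted the formula for the variance and obtained an explicit estimator $\hat\lambda$, generalizing that of Brouste and Iacus \cite{BI}. His main theorem concerns $n$ observations with step $\Delta$ and $T=n\Delta\to\infty$. It states that $\hat\lambda$ is strongly consistent and that $\sqrt T(\hat\lambda-\lambda)$ has a centered Gaussian limit, of unspecified variance, provided that
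\begin{equation}\label{old}
\tfrac12<H<\tfrac34,\qquad \Delta\log^2n\to0,\qquad n\Delta^k\to0\ \text{ for some }k>1 .
\end{equation}
The case $H<1/2$ is posed there as an open problem.

More is known when $p=1$. Hu, Nualart and Zhou \cite{HNZ} treat the moment estimator for every known $H$, and show that it loses the rate $\sqrt T$ when $H\ge3/4$. Wang, Xiao and Yu \cite{WXY} study closed-form estimators with a general unknown $H$. Efficient estimation from a continuous record, with variance $2\lambda$, is treated in \cite{BK,CT}. For a fixed step there are moment estimators \cite{HH}, which need $H<3/4$ and an invertibility assumption, and there is exact maximum likelihood \cite{WXYZ,TYZ}. Local asymptotic normality of a mixed model at high frequency is proved in \cite{CSZ}. All these works use a continuous record or a regular grid. The results that we know for Gaussian processes observed irregularly over a growing domain give sufficient conditions, for example for random times \cite{BB} or for separated points \cite{Bachoc}.

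In this work the hypotheses \eqref{old} are replaced by necessary and sufficient conditions. We allow every $p\ge1$ and $H\in(0,1)$, arbitrary observation times, an unknown mean and measurement errors. Theorem \ref{rate} characterizes the sampling schemes for which the rate $\sqrt T$ is attainable. Theorem \ref{efficient} characterizes those for which the optimal variance $2\lambda/p^2$ is attainable. Both are proved by constructing an estimator and giving a matching lower bound, and to our knowledge both are new even for $p=1$. Theorem \ref{plugin} gives the exact range of steps for which the estimator of \cite{K22} works. It answers the question about $H<1/2$, and it shows that \eqref{old} alone does not imply asymptotic normality.

Section \ref{preliminaries} describes the model. Section \ref{estimation} contains the estimators and the results. In Section \ref{comparison} we compare the asymptotic variances, and in Section \ref{application} we apply the results to some common sampling schemes. Section \ref{conclusions} concludes, and all the proofs are in Section \ref{proofs}.

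\section{Preliminaries}\label{preliminaries}

Let $B_H$ be a fractional Brownian motion on $\R$, that is, a continuous centered Gaussian process with $B_H(0)=0$ and $\E(B_H(t)-B_H(s))^2=|t-s|^{2H}$.

\begin{definition}[\cite{KL}]
Let $T_\lambda(y)(t)=\int_{-\infty}^te^{-\lambda(t-s)}dy(s)$. For an integer $p\ge1$, $\lambda,\sigma>0$ and $0<H<1$, the FOU$(\lambda^{(p)},\sigma,H)$ process is the $p$-fold iterate $X=T_\lambda^p(\sigma B_H)$.
\end{definition}

The order $p$ is known and $\theta=(\lambda,\sigma,H)$. The process $X$ is continuous, centered, stationary and Gaussian. The filter $T_\lambda$ has transfer function $ix/(\lambda+ix)$, and the covariance of $X$ is $r_\theta(t)=\int e^{itx}f_\theta(x)dx$, where (see \cite{KL,K20})
\begin{equation}\label{spectral}
f_\theta(x)=\sigma^2c_H\frac{|x|^{2p-1-2H}}{(\lambda^2+x^2)^p},\qquad c_H=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}.
\end{equation}
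Let $\mathrm B$ be the Beta function. From $\int_\R|x|^{2s-1}(1+x^2)^{-s-t}dx=\mathrm B(s,t)$ we recover the variance formula of \cite{K22}:
\begin{equation}\label{variance}
\mu_2:=\V(X_t)=\frac{\sigma^2G(H)}{\lambda^{2H}},\qquad G(H)=c_H\mathrm B(p-H,H)=\frac{H\Gamma(2H)\prod_{i=1}^{p-1}(i-H)}{(p-1)!}.
\end{equation}

\begin{notation}
We write $u_\lambda(x)=\partial_\lambda\log f_\theta(x)=-2p\lambda/(\lambda^2+x^2)$ and $\hat h(y)=\int e^{ity}h(t)dt$. A generic parameter value is $\vartheta$. We drop subscripts at the true value when no confusion can arise.
\end{notation}

\begin{definition}\label{scheme}
A sampling scheme gives, for each $n$, deterministic times $0=t_1<\dots<t_n=T$, with $T\to\infty$ as $n\to\infty$. The observations are
\[
Y_i=\mu+X_{t_i}+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $\mu$ is unknown. The errors $\varepsilon_i$ are centered, mutually independent and independent of $X$. Their laws are unknown and may depend on $i$ and $n$. Their variances are uniformly bounded and may be zero.
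\end{definition}

Put $\Delta_i=t_{i+1}-t_i$ and
\[
S_n=\sum_{i<n}\min(\Delta_i,1),\qquad d_n=\frac1T\sum_{i<n}\Delta_i\min(\Delta_i,1).
\]
The two conditions of this paper are
\[
\textbf{(A)}\quad\liminf_{n\to\infty}S_n/T>0,\qquad\qquad\textbf{(B)}\quad d_n\to0 .
\]

\begin{remark}
Condition (B) says that, for each $\epsilon>0$, the gaps longer than $\epsilon$ fill a vanishing fraction of $[0,T]$. It requires no speed of convergence and no bound on the largest gap. It implies (A), because $S_n\ge T(1-d_n)$.
\end{remark}

\section{Parameter estimation}\label{estimation}

Subsections \ref{sub1} and \ref{sub2} keep the setting of \cite{K22}: we observe $X_\Delta,\dots,X_{n\Delta}$ without errors, and $T=n\Delta$. Subsection \ref{sub3} contains the main results, for the general schemes of Definition \ref{scheme}.

\subsection{Estimation of $H$ and $\sigma$}\label{sub1}

\begin{definition}
A finite real sequence $a=(a_0,a_1,\dots)$ is a filter of order $L$ if $A(y)=\sum_la_le^{ily}$ has a zero of order exactly $L$ at $y=0$. Its quadratic variation at scale $2^j$ is
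\[
V_j=\frac1n\sum_i\Big(\sum_la_lX_{(i+2^jl)\Delta}\Big)^2,
\]
where $i$ runs over the indices for which the inner sum is observed.
\end{definition}

For $L\geq1$, the variance of $\sum_la_lB_H(l)$ is
\[
c_a(H)=-\frac12\sum_{i,j}a_ia_j|i-j|^{2H}=c_H\int|A(y)|^2|y|^{-1-2H}dy>0 .
\]
Fix an integer $K\ge1$ and a filter of order $L\ge K+1$. Solve the nonsingular linear system
\begin{equation}\label{system}
\log V_j=\hat\alpha+2\hat H_K\,j\log2+\sum_{l=1}^{K-1}\hat\beta_l4^{jl},\qquad j=0,\dots,K,
\end{equation}
and set $\hat\sigma_K^2=e^{\hat\alpha}\Delta^{-2\hat H_K}/c_a(\hat H_K)$. For $K=1$ these are the estimators of Istas and Lang \cite{IL}, in the form used in \cite{K22}. For $K>1$ they are Richardson extrapolations of them.

\subsection{Estimation of $\lambda$}\label{sub2}

With $\hat\mu_2=n^{-1}\sum_iX_{i\Delta}^2$, define
\[
\hat\lambda_K=\Big(\hat\sigma_K^2\,G(\hat H_K)/\hat\mu_2\Big)^{1/(2\hat H_K)} .
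\]
If $\hat H_K\notin(0,1)$, we give $\hat\sigma_K$ and $\hat\lambda_K$ the value $1$. The estimator of \cite{K22} is $\hat\lambda_1$.

\begin{theorem}\label{plugin}
Let $\Delta\to0$ and $T\to\infty$. For every $p\ge1$ and $H\in(0,1)$, $(\hat\lambda_K,\hat\sigma_K,\hat H_K)\to\theta$ almost surely. Suppose also that $p\ge2$ or $H<3/4$, and put
\[
v=\frac{\pi\lambda\,\mathrm B(2p-2H-\frac12,\,2H+\frac12)}{H^2\,\mathrm B(p-H,H)^2},\qquad
b=\frac{3p\lambda^3}{2H\log2}\,\frac{\int|A(y)|^2|y|^{-3-2H}dy}{\int|A(y)|^2|y|^{-1-2H}dy}>0 .
\]
\begin{enumerate}
\item There are random variables $Z_n\wto N(0,v)$ such that
\[
\sqrt T(\hat\lambda_1-\lambda)=Z_n-(b+o_P(1))\sqrt T\Delta^2\log(1/\Delta).
\]
In particular, $\sqrt T(\hat\lambda_1-\lambda)$ has a centered Gaussian limit if and only if $T\Delta^4\log^2\Delta\to0$.
\item If $T\Delta^{4K}\log^2\Delta\to0$, then $\sqrt T(\hat\lambda_K-\lambda)\wto N(0,v)$.
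\end{enumerate}
\end{theorem}

\begin{remark}
The step $\Delta=n^{-1/6}$ satisfies the conditions in \eqref{old} with $k=7$, and yet $\sqrt T(\hat\lambda_1-\lambda)\to-\infty$ in probability. The reason is a bias of order $\Delta^2$ in $\hat H_1$, which the argument of \cite{K22} does not take into account. Part 2 repairs the statement: if $n\Delta^k\to0$, it applies to every $K$ with $4K>k-1$.
\end{remark}

\subsection{An alternative procedure, for arbitrary observation times}\label{sub3}

We first bound the information that a scheme can carry. Let $\Pp_\lambda$ be the law of $(X_{t_1},\dots,X_{t_n})$ when $\sigma$ and $H$ are known, and let $I_n(\lambda)$ be its Fisher information.

\begin{proposition}\label{information}
For every sampling scheme,
\[
\limsup_{n\to\infty}\frac{I_n(\lambda)}T\le\frac{p^2}{2\lambda}.
\]
The inequality is strict if $\liminf_nd_n>0$.
\end{proposition}

The constant is Whittle's information rate $\frac1{4\pi}\int u_\lambda^2$. Upper bounds that do not depend on the design appear, for a fixed domain, in \cite{Infill}.

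Our first estimator uses only a well separated part of the sample. Let $s_1=0$, and let $s_{k+1}$ be the first observation time not smaller than $s_k+1$. This gives points $s_1<\dots<s_N$. Put $M=6p+2$ and $m=\lfloor N/(4M+4)\rfloor$. Form $2m$ consecutive disjoint blocks of $2M+2$ of these points, and keep the $m$ blocks of smallest diameter. Label the points of the $k$th retained block
\begin{equation}\label{block}
s_M^-<\dots<s_0^-<s_0^+<\dots<s_M^+ .
\end{equation}
Writing $Y[s]$ for the observation at time $s$, define $U_k\in\R^M$ by
\[
U_{k,j}=\big(Y[s^-_{j-1}]-Y[s^-_j]\big)\big(Y[s^+_j]-Y[s^+_{j-1}]\big),\qquad j=1,\dots,M.
\]
Each coordinate of $\rho_k(\vartheta)=\E_\vartheta U_k$ is a signed sum of four values of $r_\vartheta$. It involves neither $\mu$ nor the errors. Let $\Theta\subset(0,\infty)^2\times(0,1)$ be a compact box containing $\theta$ in its interior, and choose measurably
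\[
\tilde\theta=(\tilde\lambda,\tilde\sigma,\tilde H)\in\arg\min_{\vartheta\in\Theta}\sum_{k=1}^m|U_k-\rho_k(\vartheta)|^2 .
\]

\begin{theorem}\label{rate}
Let $p\ge1$ and $H\in(0,1)$.
\begin{enumerate}
\item If (A) holds, then $\E|\tilde\theta-\theta|^2\le C/T$ for large $n$. If moreover the errors are Gaussian or absent, there are numbers $v_n$, bounded away from $0$ and $\infty$, such that
\[
\sqrt{T/v_n}\,(\tilde\lambda-\lambda)\wto N(0,1).
\]
\item If (A) fails, there is no estimator $\check\lambda$ for which $\sqrt T(\check\lambda-\lambda)$ is bounded in probability at every $\lambda$ of an open interval. This is so even if $\mu,\sigma,H$ are known and there are no errors.
\end{enumerate}
\end{theorem}

Under (B), one explicit correction makes $\tilde\lambda$ optimal. Put
\[
\eta_n=d_n+1/T,\qquad R=2+|\log\eta_n|,\qquad\B=[1/R,R].
\]
For $j=1,2$ let
\[
F_j(x)=\sum_{\substack{i\equiv j\ (\mathrm{mod}\ 2)\\ t_{i+2}-t_i\le1}}(Y_{i+2}-Y_i)e^{-\mathrm it_ix},\qquad
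J(x)=\frac{\mathrm{Re}\big(F_1(x)\overline{F_2(x)}\big)}{2\pi T}.
\]
(We write $\mathrm i$ for the imaginary unit where $i$ is an index.) The sums $F_1$ and $F_2$ use disjoint sets of observations. Hence $\bar J_\vartheta(x)=\E_\vartheta J(x)$ is a known linear combination of values of $r_\vartheta$, again free of $\mu$ and of the errors. Let $u_\lambda^\perp$ be the component of $u_\lambda$ orthogonal to $1$ and $\log x$ in $L^2(\B)$, and let $w_\lambda=u_\lambda^\perp/\|u_\lambda^\perp\|^2_{L^2(\B)}$. Define
\begin{equation}\label{onestep}
\lambda^*=\tilde\lambda+\int_\B\frac{w_{\tilde\lambda}(x)}{x^2f_{\tilde\theta}(x)}\big(J(x)-\bar J_{\tilde\theta}(x)\big)dx .
\end{equation}

\begin{theorem}\label{efficient}
Let $p\ge1$ and $H\in(0,1)$.
\begin{enumerate}
\item If (B) holds, then for all errors allowed by Definition \ref{scheme},
\[
\sqrt T(\lambda^*-\lambda)\wto N\big(0,\,2\lambda/p^2\big).
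\]
\item Take any scheme. Suppose that an estimator satisfies $\sqrt T(\check\lambda-\lambda)\wto N(0,\check v(\lambda))$, with $\check v(\lambda)>0$, at every $\lambda$ of an open interval. Then $\check v(\lambda)\ge2\lambda/p^2$ for almost every such $\lambda$. If (B) fails, then $\check v(\lambda)>2\lambda/p^2$ for almost every such $\lambda$. This is so even if $\mu,\sigma,H$ are known and there are no errors.
\end{enumerate}
\end{theorem}

\begin{remark}
Formula \eqref{onestep} is a one-step correction in the sense of Le Cam (see \cite[Section 5.7]{vdV}). Centering a periodogram at its exact expectation is the idea of the debiased Whittle likelihood \cite{Sykulski,Guillaumin}. The passage from an information bound to part 2 follows Bahadur \cite{Bahadur}.
\end{remark}

\section{A comparison}\label{comparison}

By \eqref{variance}, $\int uf=-2H\mu_2/\lambda$. The variance in Theorem \ref{plugin} can therefore be written as $v=4\pi\int f^2/(\int uf)^2$, whereas $2\lambda/p^2=4\pi/\int u^2$. By the Cauchy--Schwarz inequality the two agree only when $f$ is proportional to $u$, that is, for $p=1$ and $H=1/2$. In every other case $\lambda^*$ is strictly better than the plug-in estimator. By Stirling's formula, the ratio of the variances grows like $p^{3/2}$. Table \ref{table} gives some values.

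\begin{table}[ht]
\caption{The ratio $v/(2\lambda/p^2)$, computed from Theorem \ref{plugin}. For $p=1$ and $H=3/4$ the plug-in estimator does not have rate $\sqrt T$.}\label{table}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $p=1$ & $p=2$ & $p=3$ & $p=4$\\
\hline
$H=1/4$ & 1.27 & 3.02 & 5.32 & 8.04\\
$H=1/2$ & 1.00 & 2.00 & 3.50 & 5.28\\
$H=3/4$ & --- & 1.51 & 2.61 & 3.92\\
\hline
\end{tabular}
\end{table}

The sign of the bias in Theorem \ref{plugin} agrees with the simulations in \cite{K22}. At the coarsest step used there, $\Delta=0.1$, the reported means of $\hat\lambda_1$ are $0.7416$, $0.7536$ and $0.7353$, for a true value of $0.8$.

\section{Application to some sampling schemes}\label{application}

\emph{Equispaced times.} Condition (A) holds if and only if $\Delta$ stays bounded, and (B) holds if and only if $\Delta\to0$, however slowly. In particular, Theorem \ref{rate} covers a fixed step for every $H$, with no invertibility assumption.

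\emph{Random times.} Let $\Delta_i=\delta_nE_i$, where $E_1,E_2,\dots$ are positive, i.i.d.\ and independent of $X$ and of the errors, and $n\delta_n\to\infty$. The theorems apply conditionally on the times. By the law of large numbers, when $\delta_n=1$ condition (A) holds almost surely if and only if $\E E_1<\infty$. When $\delta_n\to0$, a finite mean is enough for (B).

\emph{Interrupted records.} Suppose that a signal is recorded with a step tending to zero, except during some interruptions. If their total length is $o(T)$, then (B) holds and they cost nothing asymptotically, even if their lengths are unbounded. If the record stops for a fixed period every day, then (A) holds and (B) fails. The rate $\sqrt T$ survives, but the variance $2\lambda/p^2$ is out of reach.

\section{Conclusions}\label{conclusions}

For the FOU$(\lambda^{(p)},\sigma,H)$ process, condition (A) decides whether $\lambda$ can be estimated at rate $\sqrt T$, and condition (B) decides whether the variance $2\lambda/p^2$ can be reached. Neither answer depends on $H$, on whether $\mu,\sigma,H$ are known, or on the presence of measurement errors. The estimator $\lambda^*$ needs one preliminary least squares fit in three variables. If a closed formula is preferred and the sample is equispaced and exact, $\hat\lambda_K$ is available, at the cost shown in Table \ref{table}. We have not identified the best variance for schemes that satisfy (A) but not (B).

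\section{Proofs}\label{proofs}

The letters $C,c$ denote positive constants that do not depend on $n$. We use four elementary facts.

\begin{itemize}
\item[(F1)] A centered quadratic form in centered jointly Gaussian variables can be written as $Q=\sum_j\tau_j(\xi_j^2-1)$, with independent standard Gaussian $\xi_j$. We call the $\tau_j$ its eigenvalues. One has $\V Q=2\sum\tau_j^2$ and $\E Q^8\le C(\V Q)^4$. Along a sequence with $\max_j\tau_j^2/\V Q\to0$, Lyapunov's theorem gives $Q/\sqrt{\V Q}\wto N(0,1)$.
\item[(F2)] If $\xi,\zeta$ are centered and jointly Gaussian in a real Hilbert space, then
\[
\V\langle\xi,\zeta\rangle\le2\,\E\|\xi\|^2\sup_{\|z\|=1}\E\langle z,\zeta\rangle^2 .
\]
Indeed, if $\xi$ and $\zeta$ are the images of a white noise under $A_1$ and $A_2$, the variance is at most $2\|A_1^*A_2\|_{HS}^2\le2\|A_1\|_{HS}^2\|A_2\|^2$.
\item[(F3)] Let $Q=\sum_{i\ne j}q_{ij}Y_iY_j$, and let $Q'$ be square integrable, with $(X,Q')$ independent of the errors. Expanding the square shows that the mean and variance of $Q-Q'$ depend on the errors only through their variances. To bound them we may therefore assume Gaussian errors. The variables $U_{k,j}$ and $J(x)$ have the form of $Q$.
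\item[(F4)] Let $D=d/dt$, and let $\mathcal L$ be a product of $k$ factors $D-c_i$ with real $c_i$. By Rolle's theorem, if a smooth real function $y$ has $z$ distinct zeros in an interval, then $\mathcal Ly$ has at least $z-k$. By induction, a solution of $\mathcal Ly=0$ with $k$ distinct zeros vanishes identically.
\end{itemize}

For a complex function $h$ of bounded variation and compact support, put
\[
X(h)=-\int X_t\,dh(t),\qquad\|h\|_V^2=\sum_{k\in\mathbb Z}\big(|dh|([k,k+1))\big)^2 .
\]
Thus $X(\one_{[s,t)})=X_t-X_s$ and
\begin{equation}\label{cov}
\E X(h)\overline{X(g)}=\int\hat h(y)\overline{\hat g(y)}\,y^2f(y)dy .
\end{equation}
If $h$ is a step function that jumps only at observation times, $Y(h)$ is defined in the same way. The mean $\mu$ cancels, and
\begin{equation}\label{noise}
\E|Y(h)-X(h)|^2\le C\sum|\text{jumps of }h|^2\le C\|h\|_V^2 .
\end{equation}
Let $\gamma$ be the smallest value of $H$ in $\Theta$. We denote by $\psi(y)$ any of the functions $y^2f_\vartheta(y)$ and $y^2\partial_{\vartheta_i}f_\vartheta(y)$, with $\vartheta\in\Theta$. By \eqref{spectral}, uniformly in $\vartheta$,
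\begin{equation}\label{psi}
|\psi(y)|\le C(1+|y|)^{1-\gamma},\qquad|\psi'(y)|\le C .
\end{equation}
Finally, let $\mathcal V\subset L^2(\R)$ be the complex span of the functions $e^{it_jx}\sqrt{f(x)}$, $1\le j\le n$. Let $\Pi$ be the orthogonal projection on $\mathcal V$, and let $\kappa=\sum_j|\varphi_j|^2$, where $(\varphi_j)$ is an orthonormal basis of $\mathcal V$. A bounded function $g$ acts on $L^2(\R)$ by multiplication, and
\begin{equation}\label{HS}
\|\Pi g\Pi\|_{HS}^2\le\|g\Pi\|_{HS}^2=\int|g|^2\kappa .
\end{equation}

The proofs rest on five lemmas.

\begin{lemma}\label{thinning}
$N-1\le S_n\le2N$.
\end{lemma}

\begin{lemma}\label{ident}
For any points as in \eqref{block}, the corresponding map $\vartheta\mapsto\rho(\vartheta)\in\R^M$ is injective and has an injective differential at every point.
\end{lemma}

\begin{lemma}\label{sieve}
For every $\Lambda\ge1$, $\ \int|\hat h|^2|\psi|\le C\big(\Lambda\|h\|_2^2+\Lambda^{-\gamma}\|h\|_V^2\big)$.
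\end{lemma}

\begin{lemma}\label{trace}
There is a constant $C$, depending only on $H$, such that for all observation times and all $\omega>0$,
\[
\int_{-\omega}^\omega\kappa(x)dx\le C(\omega T+1),\qquad\int\frac{\kappa(x)}{1+x^2}dx\le C(S_n+1).
\]
\end{lemma}

\begin{lemma}\label{likelihood}
We have $I_n(\lambda)=\frac12\|\Pi u\Pi\|_{HS}^2$. For small $\epsilon>0$, locally uniformly in $\lambda$,
\[
\|\Pp_{\lambda+\epsilon}-\Pp_\lambda\|_{TV}\le C\epsilon\sqrt{S_n+1}.
\]
If $I_n(\lambda)/T\to I$, then $\log(d\Pp_{\lambda+1/\sqrt T}/d\Pp_\lambda)\wto N(-I/2,I)$ under $\Pp_\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{thinning}]
The gaps between $s_k$ and $s_{k+1}$ contribute at least $1$ to $S_n$. Conversely, every $t_i$ lies in some $[s_k,s_k+1)$. So the disjoint intervals $[t_i,t_i+\min(\Delta_i,1))$ are contained in $\bigcup_k[s_k,s_k+2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ident}]
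Recall that $|t|^{2H}/2=c_H\int(1-\cos tx)|x|^{-1-2H}dx$. Together with \eqref{spectral}, this gives $(\lambda^2-D^2)^pr_\theta=(-D^2)^p(-\sigma^2|t|^{2H}/2)$ as distributions. Hence $r_\theta$ is smooth on $(0,\infty)$, and there
\begin{equation}\label{ode}
(\lambda^2-D^2)^pr_\theta(t)=k_0(\sigma,H)\,t^{2H-2p},
\end{equation}
where $k_0$ is a smooth function, which may vanish.

Let $d$ be either $r_\theta-r_{\theta'}$ with $\theta\ne\theta'$, or the derivative of $r_\theta$ in a nonzero direction of the parameter space. Distinct parameters give distinct densities \eqref{spectral}. The three partial derivatives of $\log f_\theta$ are linearly independent, since they span the same space as $u_\lambda$, $1$ and $\log|x|$. So $d$ is not identically zero. As $d$ is even and tends to $0$ at infinity, $d''$ is not identically zero on $(0,\infty)$.

In the first case take $\mathcal L=(\lambda^2-D^2)^p(\lambda'^2-D^2)^p$. By \eqref{ode}, $\mathcal Ld''$ is a combination of at most $2p+2$ powers of $t$. In the second case take $\mathcal L=(\lambda^2-D^2)^{p+1}$. Differentiate \eqref{ode} with respect to the parameter, apply $\lambda^2-D^2$, and use \eqref{ode} again. This shows that $d$ is smooth on $(0,\infty)$, and that $\mathcal Ld''$ is a combination of $t^s$, $t^s\log t$, $t^{s-2}$ and $t^{s-2}\log t$, with $s=2H-2p-2$.

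In both cases $\mathcal L$ has order at most $4p$, and $\mathcal Ld''$, as a function of $\log t$, solves an equation as in (F4) of order at most $2p+2$. If $d''$ had $M=6p+2$ positive zeros, then $\mathcal Ld''$ would have at least $2p+2$, and so would vanish identically. By (F4) again, so would $d''$. Thus $d''$ has fewer than $M$ positive zeros.

The $j$th coordinate of the corresponding difference or derivative of $\rho$ is
\[
-\int_{s_j^-}^{s_{j-1}^-}\int_{s_{j-1}^+}^{s_j^+}d''(t-s)\,dt\,ds .
\]
If it is zero, then $d''$ has a zero in $(s_{j-1}^+-s_{j-1}^-,\,s_j^+-s_j^-)$. These $M$ intervals are disjoint, so some coordinate is not zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sieve}]
By \eqref{psi} and Plancherel's theorem, the region $|y|\le\Lambda$ contributes at most $C\Lambda\|h\|_2^2$. Next, $|y\hat h(y)|=|\int e^{ity}dh(t)|$. So for every $y_0$,
\[
\int_{y_0}^{y_0+1}|y\hat h|^2dy\le C\int|y\hat h|^2e^{-(y-y_0)^2}dy\le C\iint e^{-(t-s)^2/4}|dh|(t)\,|dh|(s)\le C\|h\|_V^2 .
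\]
The region $|y|>\Lambda$ therefore contributes at most $C\|h\|_V^2\sum_{k\ge0}(\Lambda+k)^{-1-\gamma}\le C\Lambda^{-\gamma}\|h\|_V^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trace}]
We count eigenvalues, in the spirit of Landau's density theorems \cite{Landau}. Let $\mathcal N(\delta)$ be the number of cells $[k\delta,(k+1)\delta)$, $k\in\mathbb Z$, that contain an observation time. We claim that
\begin{equation}\label{count}
\int_{-\omega}^\omega\kappa\le C\,\mathcal N(1/\omega).
\end{equation}
The left side is the sum of the eigenvalues $1\ge\tau_1\ge\tau_2\ge\dots$ of the form $g\mapsto\int_{-\omega}^\omega|g|^2$ on $\mathcal V$.

Fix an integer $l\ge0$ and put $\delta=2^{-l}/\omega$. Consider $g=E\sqrt f$, where $E(x)=\sum_jz_je^{it_jx}$ and, on each cell of length $\delta$,
\[
\sum_{t_j\in\text{cell}}z_j=\sum_{t_j\in\text{cell}}z_jt_j=0 .
\]
These $g$ form a subspace of $\mathcal V$ of codimension at most $2\mathcal N(\delta)\le2^{l+1}\mathcal N(1/\omega)$.

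For $0<|x|\le\omega$ put $x_k=x+2\pi k/\delta$. The function $\phi(t)=\sum_{k\in\mathbb Z}x_k^{-2}e^{ix_kt}$ is continuous. By Poisson's formula its second derivative is supported on $\delta\mathbb Z$, so it is affine on each cell. Hence $\sum_jz_j\phi(t_j)=0$, that is,
\[
E(x)=-\sum_{k\ne0}(x/x_k)^2E(x_k).
\]
For $k\neq0$ we have $|x/x_k|\le2^{-l}/|k|$. Since $|x|^{1+2H}f(x)$ increases with $|x|$, we also have $f(x)\le|x_k/x|^{1+2H}f(x_k)$. By the Cauchy--Schwarz inequality and $3-2H>1$,
\[
|g(x)|^2\le\Big(\sum_{k\ne0}|x/x_k|^{(3-2H)/2}|g(x_k)|\Big)^2\le C2^{-l(3-2H)}\sum_{k\ne0}|g(x_k)|^2 .
\]
The translates of $[-\omega,\omega]$ by $2\pi k/\delta$ are disjoint, so $\int_{-\omega}^\omega|g|^2\le C2^{-l(3-2H)}\|g\|_2^2$. By the min--max principle, $\tau_j\le C2^{-l(3-2H)}$ whenever $j>2^{l+1}\mathcal N(1/\omega)$. Since $\sum_l2^{l}2^{-l(3-2H)}<\infty$, this proves \eqref{count}.

The first assertion follows from $\mathcal N(1/\omega)\le\omega T+1$. For the second, note that $\mathcal N(2^{-l})\le2^l\mathcal N(1)\le2^{l+1}N\le2^{l+1}(S_n+1)$, and that $\int\kappa/(1+x^2)\le C\sum_{l\ge0}4^{-l}\int_{-2^l}^{2^l}\kappa$.
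\end{proof}

\begin{proof}[Proof of Lemma \ref{likelihood}]
The covariance matrix $\Sigma_\lambda$ is the Gram matrix of the functions that span $\mathcal V$. So $\Sigma_\lambda^{-1}\partial_\lambda\Sigma_\lambda$ has the same eigenvalues as $\Pi u\Pi$ on $\mathcal V$, which gives the formula for $I_n$. Likewise, the eigenvalues $\tau_j$ of $\Sigma_\lambda^{-1}\Sigma_{\lambda+\epsilon}-\mathrm{Id}$ are those of $\Pi g\Pi$ on $\mathcal V$, where
\[
g(x)=\Big(\frac{\lambda^2+x^2}{(\lambda+\epsilon)^2+x^2}\Big)^p-1=\epsilon u(x)+O\Big(\frac{\epsilon^2}{1+x^2}\Big).
\]
By \eqref{HS} and Lemma \ref{trace},
\[
\max_j|\tau_j|\le C\epsilon,\qquad I_n\le C(S_n+1),\qquad\Big(\frac12\sum_j\tau_j^2\Big)^{1/2}=\epsilon\sqrt{I_n}+O\big(\epsilon^2\sqrt{S_n+1}\big).
\]
Under $\Pp_\lambda$ the log-likelihood ratio is $\frac12\sum_j\big(\frac{\tau_j}{1+\tau_j}\xi_j^2-\log(1+\tau_j)\big)$, with independent standard Gaussian $\xi_j$. Its mean is $-\frac14(1+O(\epsilon))\sum\tau_j^2$ and its variance is $\frac12(1+O(\epsilon))\sum\tau_j^2$. Pinsker's inequality gives the bound in total variation. The last assertion follows from $S_n\le T$ and (F1), or from Chebyshev's inequality if $I=0$.
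\end{proof}

\begin{proof}[Proof of Proposition \ref{information}]
For bounded $g\in L^2(\R)$ put $q_g(s)=\|\Pi(e^{is\cdot}g)\|_2^2=\sum_j|\int e^{isx}g\overline{\varphi_j}\,dx|^2$. By Plancherel's theorem, $\int q_g=2\pi\int|g|^2\kappa$. By Lemma \ref{likelihood} and \eqref{HS},
\begin{equation}\label{q}
I_n\le\frac1{4\pi}\int q_u(s)ds,\qquad q_u(s)\le\|u\|_2^2=\frac{2\pi p^2}\lambda .
\end{equation}
For complex $\phi\in C_c^\infty(\R)$ let $g_\phi(x)=x^p\hat\phi(x)/\sqrt{f(x)}$. This function is bounded and decreases rapidly, because $|x|^p/\sqrt f$ is a multiple of $|x|^{H+1/2}(\lambda^2+x^2)^{p/2}$. The inner product of $e^{is\cdot}g_\phi$ with $e^{it\cdot}\sqrt f$ is $2\pi i^p\phi^{(p)}(t-s)$. Therefore
\begin{equation}\label{orth}
e^{is\cdot}g_\phi\perp\mathcal V\quad\text{whenever $s+\operatorname{supp}\phi$ contains no observation time.}
\end{equation}

We first show that the points $s\notin[0,T]$ contribute $o(T)$ to the integral in \eqref{q}. Fix $\delta\in(0,1)$. Take $\chi\in C_c^\infty(\R\setminus\{0\})$ with $0\le\chi\le1$ and $\chi=1$ on $\delta\le|x|\le1/\delta$. Then $\chi u\sqrt f/x^p$ is the Fourier transform of a Schwartz function. Approximating that function in the Schwartz topology, we find $\phi\in C_c^\infty(\R)$, independent of $n$, with $|\chi u-g_\phi|\le\delta/(1+|x|)$. Hence
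\[
|u-g_\phi|\le C\one_{[-\delta,\delta]}+\frac{C\delta}{1+|x|},
\]
where $C$ does not depend on $\delta$. Lemma \ref{trace} gives $\int q_{u-g_\phi}\le C(\delta T+1)$. If $\operatorname{supp}\phi\subset[-\ell,\ell]$, then $q_u=q_{u-g_\phi}$ outside $[-\ell,T+\ell]$, by \eqref{orth}. So $\int_{\R\setminus[0,T]}q_u\le C(\delta T+1)+2\ell\|u\|_2^2$. As $\delta$ is arbitrary,
\begin{equation}\label{inside}
I_n\le\frac1{4\pi}\int_0^Tq_u(s)ds+o(T).
\end{equation}
With \eqref{q}, this proves the first assertion.

Now suppose that $d_n\ge6\epsilon>0$ for large $n$. The gaps longer than $4\epsilon$ then have total length at least $2\epsilon T$. So the set of $s\in[0,T]$ at distance greater than $\epsilon$ from all observation times has measure at least $\epsilon T$. Take a nonzero $\chi\in C_c^\infty(-\epsilon/2,\epsilon/2)$ and define $\phi$ by $\hat\phi=x^p|\hat\chi|^2$. Then $\phi\in C_c^\infty(-\epsilon,\epsilon)$, and $g_\phi$ is nonnegative and not identically zero. Since $u<0$, we have $c:=|\langle u,g_\phi\rangle|^2/\|g_\phi\|_2^2>0$. By \eqref{orth} and Bessel's inequality, $q_u(s)\le\|u\|_2^2-c$ on the set above. Then \eqref{inside} gives $\limsup I_n/T\le p^2/(2\lambda)-c\epsilon/(4\pi)$.
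\end{proof}

\begin{proof}[Proof of Theorem \ref{plugin}]
\emph{Step 1: the quadratic variations.} Let $\nu$ be the probability measure with density proportional to $|A(y)|^2|y|^{-1-2H}$, and let $\Psi(s)=\log\int(1+s/y^2)^{-p}\nu(dy)$. Since $L\ge K+1$, we have $\int y^{-2K}d\nu<\infty$. So $\Psi$ is of class $C^K$ on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi'(0)=-p\int y^{-2}d\nu$. Put $\alpha=\log(\sigma^2c_a(H)\Delta^{2H})$. The substitution $y=2^j\Delta x$ in $\int|A(2^j\Delta x)|^2f(x)dx$ gives
\[
\log\E V_j=\alpha+2Hj\log2+\Psi(4^j\lambda^2\Delta^2)+O(1/n).
\]
The spectral density on $[-\pi,\pi]$ of the filtered sequence in $V_j$ is at most
\[
\sigma^2c_H\Delta^{2H}|A(2^jy)|^2\sum_{k\in\mathbb Z}|y+2\pi k|^{-1-2H}\le C\Delta^{2H}.
\]
Hence $\V(V_j/\E V_j)\le C/n$. By (F1) and the Borel--Cantelli lemma, $\zeta_n=n^{-1}+\max_{j\le K}|\log(V_j/\E V_j)|$ is $O_P(n^{-1/2})$, and is $O(n^{-1/4})$ almost surely.

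The system \eqref{system} is nonsingular by (F4), applied to its right side as a function of a real variable $j$. Expanding $\Psi$ to order $K-1$ gives
\begin{equation}\label{Herror}
|\hat H_K-H|+|\hat\alpha-\alpha|\le C(\Delta^{2K}+\zeta_n).
\end{equation}
For $K=1$ we have, more precisely,
\begin{equation}\label{Hbias}
\hat H_1-H=\frac{3\lambda^2\Psi'(0)}{2\log2}\Delta^2(1+o(1))+O(\zeta_n).
\end{equation}

\emph{Step 2: the second moment.} Let $\omega_\epsilon(t)=\sup_{0\le s\le\epsilon}|X_{t+s}^2-X_t^2|$. It is integrable, and $\E\omega_\epsilon(0)\to0$ as $\epsilon\to0$, because $X$ is continuous and Gaussian. For $\Delta\le\epsilon$,
\[
\Big|\hat\mu_2-\frac1T\int_0^TX_t^2dt\Big|\le\frac1T\int_0^T\omega_\epsilon(t)dt .
\]
A stationary Gaussian process with a spectral density is ergodic, so $\hat\mu_2\to\mu_2$ almost surely.

The function $f$ has at most one turning point on $(0,\infty)$. Splitting the integral at $x=1/t$ and integrating by parts gives, for $t\ge1$,
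\[
|r(t)|\le Ct^{2H-2p}+Ct^{-1}\sup_{x\ge1/t}f(x)\le Ct^{-s},\qquad s=\min(1,2p-2H).
\]
If $p\ge2$ or $H<3/4$, then $s>1/2$. By dominated convergence,
\[
T\,\V\hat\mu_2=2\Delta\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)r(k\Delta)^2\to2\int r^2=4\pi\int f^2 .
\]
The eigenvalues of $\sqrt T(\hat\mu_2-\mu_2)$ are at most $T^{-1/2}\Delta\sum_{|k|<n}|r(k\Delta)|$, which tends to $0$. By (F1), $\sqrt T(\hat\mu_2-\mu_2)\wto N(0,4\pi\int f^2)$.

\emph{Step 3: conclusion.} By definition,
\[
2\hat H_K\log(\hat\lambda_K\Delta)=\hat\alpha+\log\frac{G(\hat H_K)}{c_a(\hat H_K)}-\log\hat\mu_2,
\]
and by \eqref{variance} the true values satisfy the same identity. Subtracting,
\begin{equation}\label{expansion}
\log\frac{\hat\lambda_K}\lambda=\frac{\hat H_K-H}{\hat H_K}\log\frac1\Delta-\frac1{2\hat H_K}\log\frac{\hat\mu_2}{\mu_2}+O\big(|\hat H_K-H|+|\hat\alpha-\alpha|\big).
\end{equation}
Since $\log(1/\Delta)\le\log n$ eventually, \eqref{Herror} gives $(\hat H_K-H)\log(1/\Delta)\to0$ almost surely. The strong consistency of the three estimators follows.

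Next, $\sqrt T\zeta_n\log(1/\Delta)=O_P(\sqrt\Delta\log(1/\Delta))=o_P(1)$. Multiply \eqref{expansion} by $\lambda\sqrt T$ and use Step 2. With \eqref{Hbias} we obtain the expansion in part 1, and with \eqref{Herror} we obtain part 2. The limit variance is $\pi\lambda^2\int f^2/(H^2\mu_2^2)$. It equals $v$, because
\[
\int f^2=\sigma^4c_H^2\lambda^{-1-4H}\,\mathrm B\big(2p-2H-\tfrac12,\,2H+\tfrac12\big).
\]
Finally, suppose that $\sqrt T\Delta^2\log(1/\Delta)\to\tau\in(0,\infty]$ along a subsequence. There $\sqrt T(\hat\lambda_1-\lambda)$ tends to $N(-b\tau,v)$ or to $-\infty$. This proves the necessity in part 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
\emph{Part 1.} By (A) and Lemma \ref{thinning}, $cT\le m\le CT$ for large $n$. Each retained block has diameter at most $T/m\le C$. So its vector of gaps lies in the compact set $[1,C]^{2M+1}$. The function $\rho$ and all its derivatives in $\vartheta$ are jointly continuous in $\vartheta$ and the gaps. It follows that, uniformly in $k$ and $n$,
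\begin{equation}\label{bilip}
|\rho_k(\vartheta)-\rho_k(\vartheta')|\ge c|\vartheta-\vartheta'|,\qquad\vartheta,\vartheta'\in\Theta .
\end{equation}
Indeed, otherwise we could pass to a limit in the gaps, in $\vartheta$ and $\vartheta'$, and in the direction of $\vartheta-\vartheta'$. We would find two distinct parameters with the same $\rho$, or a vanishing directional derivative of $\rho$, against Lemma \ref{ident}.

Suppose first that the errors are Gaussian or absent. Consider the vector of the $2Mm$ increments that appear in $U_1,\dots,U_m$. A linear combination of them, with coefficient vector $z$, is $Y(h)$ for a step function with $\|h\|_2^2+\|h\|_V^2\le C|z|^2$. Its variance is at most $C|z|^2$, by \eqref{cov}, \eqref{noise} and Lemma \ref{sieve}. For a lower bound we use Ingham's inequality \cite{Ingham}: if $s_{k+1}-s_k\ge1$, the integral of $|\sum_ky_ke^{is_kx}|^2$ over a fixed interval of length greater than $2\pi$ is at least $c\sum_k|y_k|^2$. We apply it on $[1,8]$, where $f\ge c$, with the jumps of $h$ as the $y_k$. Each coordinate of $z$ is a sum of at most $M$ jumps, so $\V Y(h)\ge\V X(h)\ge c|z|^2$. Thus the covariance matrix of the increments has its eigenvalues in $[c,C]$.

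Put $\xi_k=U_k-\rho_k(\theta)$. For deterministic $z_k\in\R^M$ we conclude that
\begin{equation}\label{twosided}
c\sum_k|z_k|^2\le\V\Big(\sum_kz_k\cdot\xi_k\Big)\le C\sum_k|z_k|^2,
\end{equation}
and that the eigenvalues of $\sum_kz_k\cdot\xi_k$ are at most $C\max_k|z_k|$ in modulus. By (F3), \eqref{twosided} also holds for general errors.

Let $\Xi(\vartheta)=\sum_k\xi_k\cdot\rho_k(\vartheta)$. By \eqref{twosided}, each derivative of $\Xi$ has second moment $O(m)$, uniformly on $\Theta$. The Sobolev embedding $W^{2,2}(\Theta)\subset C(\Theta)$ in dimension three gives
\[
\E\sup_\Theta\big(|\nabla\Xi|^2+|\nabla^2\Xi|^2\big)\le Cm .
\]
By \eqref{bilip} and the definition of $\tilde\theta$,
\[
cm|\tilde\theta-\theta|^2\le\sum_k|\rho_k(\tilde\theta)-\rho_k(\theta)|^2\le2\big(\Xi(\tilde\theta)-\Xi(\theta)\big)\le2|\tilde\theta-\theta|\sup_\Theta|\nabla\Xi| .
\]
Hence $\E|\tilde\theta-\theta|^2\le C/m\le C/T$.

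Let $\dot\rho_k$ be the Jacobian matrix of $\rho_k$ at $\theta$, and let $\Omega=\sum_k\dot\rho_k^\top\dot\rho_k$. Its eigenvalues lie in $[cm,Cm]$, by \eqref{bilip}. With probability tending to one, $\tilde\theta$ is interior. Expanding the normal equations then gives $\Omega(\tilde\theta-\theta)=\nabla\Xi(\theta)+O_P(1)$. So
\[
\tilde\lambda-\lambda=\sum_kz_k\cdot\xi_k+O_P(1/m),\qquad z_k=\dot\rho_k\Omega^{-1}(1,0,0)^\top .
\]
Here $\max_k|z_k|\le C/m$, and $\sum_k|z_k|^2=(\Omega^{-1})_{11}$ is of exact order $1/m$. For Gaussian or absent errors, (F1) and \eqref{twosided} give the limit law, with $v_n=T\,\V(\sum_kz_k\cdot\xi_k)$.

\emph{Part 2.} Adding a mean and errors only turns an estimator into a randomized estimator based on $(X_{t_i})$, and the argument covers these. Pass to a subsequence with $(S_n+1)/T\to0$, and put $\epsilon_n=(T(S_n+1))^{-1/4}$. Then $\epsilon_n\sqrt T\to\infty$ and $\epsilon_n\sqrt{S_n+1}\to0$. Suppose that $\check\lambda$ exists. Then $\pi_n(\lambda)=\Pp_\lambda(|\check\lambda-\lambda|\ge\epsilon_n/2)\to0$ at every point of the interval. By dominated convergence, the integral of $\pi_n(\lambda)+\pi_n(\lambda+\epsilon_n)$ over a compact subinterval tends to $0$. But by Lemma \ref{likelihood},
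\[
\pi_n(\lambda)+\pi_n(\lambda+\epsilon_n)\ge1-\|\Pp_{\lambda+\epsilon_n}-\Pp_\lambda\|_{TV}\to1
\]
uniformly on that subinterval. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{efficient}]
\emph{Part 1.} Write $a_n\lesssim b_n$ if $a_n\le CR^Cb_n$, uniformly in $x\in\B$ and $\vartheta\in\Theta$. Under (B) we have $R\to\infty$, $1/T\le\eta_n$, and $R^C\eta_n^c\to0$ for all $C,c>0$.

\emph{Step 1: the weights.} The Gram matrix of $R^{-1/2}$ and $R^{-1/2}\log(x/R)$ in $L^2(\B)$ tends to that of $1$ and $\log x$ in $L^2(0,1)$, which is nonsingular. The inner products of these two functions with $u_\lambda$ and its $\lambda$-derivatives are $O(R^{-1/2}\log R)$. So, uniformly on $\Theta$,
\begin{equation}\label{wnorm}
\|w_\lambda\|_{L^2(\B)}^{-2}=\|u_\lambda^\perp\|_{L^2(\B)}^2\to\int_0^\infty u_\lambda^2=\frac{\pi p^2}\lambda .
\end{equation}
It follows that $|w_\lambda|+|\partial_xw_\lambda|\lesssim1$. For $\vartheta=(\lambda,\sigma,H)$ put $g_\vartheta=w_\lambda/(x^2f_\vartheta)$. This function and its first two derivatives in $\vartheta$ are also $\lesssim1$ in modulus. Since $\partial_\sigma\log f_\vartheta$ and $\partial_H\log f_\vartheta$ are combinations of $1$ and $\log x$,
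\begin{equation}\label{orthog}
\int_\B g_\vartheta(x)\,x^2\nabla f_\vartheta(x)dx=(1,0,0).
\end{equation}

\emph{Step 2: comparison with a continuous record.} Call $[t_i,t_{i+2})$ short if its length $\ell_i$ is at most $1$, and long otherwise. For $x\in\B$ and $j=1,2$ put
\[
h_x(t)=e^{-\mathrm itx}\one_{[0,T)}(t),\qquad h_{j,x}=\sum_{i\equiv j,\ \ell_i\le1}e^{-\mathrm it_ix}\one_{[t_i,t_{i+2})},
\]
so that $F_j(x)=Y(h_{j,x})$. Fix the parity $j$. Then $\sum_{i\equiv j}\ell_i\min(\ell_i,1)\le4Td_n$. This bounds the number of long intervals, their total length, and the sum of $\ell_i^2$ over the short ones. The intervals of parity $j$ cover $[0,T)$ except for at most two end gaps, of total length at most $2+Td_n$.

On a short interval, $|h_{j,x}-h_x|\le R\ell_i$. The jump of $h_{j,x}$ from a short interval to an adjacent short one is also at most $R\ell_i$. The other jumps have modulus one, and occur at an endpoint of a long interval or of the covered range. In particular, the variation of $h_{j,x}$ on any unit interval is at most $CR$. Therefore
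\[
\|h_{j,x}-h_x\|_2^2+\sum|\text{jumps of }h_{j,x}|^2\lesssim T\eta_n,\qquad\|h_{j,x}\|_V^2+\|h_x\|_V^2\lesssim T .
\]
Lemma \ref{sieve}, with $\Lambda=\eta_n^{-1/2}$ and with $\Lambda=1$, gives
\begin{equation}\label{approx}
\int|\hat h_{j,x}-\hat h_x|^2|\psi|\lesssim T\eta_n^{\gamma/2},\qquad\int\big(|\hat h_{j,x}|^2+|\hat h_x|^2\big)|\psi|\lesssim T .
\end{equation}
With \eqref{cov} and \eqref{noise} we get
\begin{equation}\label{Fapprox}
\E|F_j(x)-X(h_x)|^2\lesssim T\eta_n^{\gamma/2},\qquad\E|J(x)|\lesssim1 .
\end{equation}

Now take $\psi=y^2\partial_{\vartheta_i}f_\vartheta$. By \eqref{cov}, $\partial_{\vartheta_i}\bar J_\vartheta(x)=(2\pi T)^{-1}\mathrm{Re}\int\hat h_{1,x}\overline{\hat h_{2,x}}\,\psi$. By \eqref{approx}, this differs from $(2\pi T)^{-1}\int|\hat h_x|^2\psi$ by $\lesssim\eta_n^{\gamma/4}$. We have $\int|\hat h_x|^2=2\pi T$ and $|\hat h_x(y)|\le\min(T,2/|y-x|)$. By \eqref{psi}, $|\psi(y)-\psi(x)|\lesssim\min(|y-x|,|y-x|^{1-\gamma})$. So $\int|\hat h_x(y)|^2|\psi(y)-\psi(x)|dy\lesssim\log T$, and
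\begin{equation}\label{gradient}
|\nabla\bar J_\vartheta(x)-x^2\nabla f_\vartheta(x)|\lesssim\eta_n^{\gamma/4}.
\end{equation}

\emph{Step 3: comparison with white noise.} We use Bartlett's classical approximation of the periodogram. Only laws matter, so we may assume that $X_t=\int k(t-s)dW_s$. Here $W$ is a two-sided Brownian motion independent of the errors, and $k$ is real and even with $\hat k=\sqrt{2\pi f}$. Put $\beta(y)=iy\sqrt{2\pi f(y)}$. Then $X(h)$ is the Wiener integral of the function whose Fourier transform is $\beta\hat h$. Define
\[
F_0(x)=\beta(x)\int_0^Te^{-itx}dW_t,\qquad J_0(x)=\frac{|F_0(x)|^2}{2\pi T}.
\]
Then
\[
\E|X(h_x)-F_0(x)|^2=\frac1{2\pi}\int|\hat h_x(y)|^2|\beta(y)-\beta(x)|^2dy\le C\int\frac{|\beta(y)-\beta(x)|^2}{(y-x)^2}dy\lesssim1 .
\]
For the last bound, use $|\beta'(y)|\lesssim1$ when $|y-x|\le x/2$. Elsewhere use $|\beta(x)|\lesssim1$ and $|\beta(y)|^2/(y-x)^2\le18\pi f(y)$. With \eqref{Fapprox},
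\begin{equation}\label{F0}
\E\|F_j-F_0\|_{L^2(\B)}^2\lesssim T\eta_n^{\gamma/2},\qquad\E\|F_j\|_{L^2(\B)}^2\lesssim T\qquad(j=1,2).
\end{equation}

We also claim that, for every $z\in L^2(\B)$,
\begin{equation}\label{operator}
\E\Big|\int_\B z(x)F_j(x)dx\Big|^2\lesssim\|z\|_2^2\qquad(j=0,1,2).
\end{equation}
For $j=0$ this follows from the It\^o isometry and Plancherel's theorem. For $j=1,2$, let $\phi(t)=\int_\B z(x)e^{-itx}dx$. The integral is $Y(h)$, where $h$ equals $\phi(t_i)$ on each short interval $[t_i,t_{i+2})$ of parity $j$ and vanishes elsewhere. On $[l,l+1)$, both the supremum of $|h|$ and the variation of $h$ are at most $C\int_{l-1}^{l+1}(|\phi|+|\phi'|)$. Hence $\|h\|_2^2+\|h\|_V^2\le C(\|\phi\|_2^2+\|\phi'\|_2^2)\lesssim\|z\|_2^2$. Now \eqref{operator} follows from \eqref{noise} and Lemma \ref{sieve}.

Write $F_1\overline{F_2}-|F_0|^2=(F_1-F_0)\overline{F_2}+F_0\overline{(F_2-F_0)}$, and regard $L^2(\B)$ as a real Hilbert space. By (F2), (F3), \eqref{F0} and \eqref{operator}, every deterministic real $g$ with $|g|\lesssim1$ satisfies
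\begin{equation}\label{varJ}
T\,\V\Big(\int_\B g\,(J-J_0)\Big)\lesssim\eta_n^{\gamma/2},\qquad T\,\V\Big(\int_\B gJ\Big)\lesssim1 .
\end{equation}

\emph{Step 4: expansion of the estimator.} By \eqref{onestep},
\[
\lambda^*-\lambda=\Big[\tilde\lambda-\lambda+\int_\B g_{\tilde\theta}\,(\bar J_\theta-\bar J_{\tilde\theta})\Big]+\int_\B(g_{\tilde\theta}-g_\theta)(J-\bar J_\theta)+\int_\B g_\theta\,(J-\bar J_\theta).
\]
Since (B) implies (A), Theorem \ref{rate} gives $\tilde\theta-\theta=O_P(T^{-1/2})$. By \eqref{gradient},
\[
\big|\bar J_\theta-\bar J_{\tilde\theta}-(\theta-\tilde\theta)\cdot x^2\nabla f_{\tilde\theta}\big|\lesssim\eta_n^{\gamma/4}|\tilde\theta-\theta|+|\tilde\theta-\theta|^2 .
\]
With \eqref{orthog}, this shows that the bracket is $o_P(T^{-1/2})$.

In the second term, write $g_{\tilde\theta}-g_\theta=(\tilde\theta-\theta)\cdot\nabla g_\theta+O(R^C|\tilde\theta-\theta|^2)$. Use \eqref{varJ} for the linear part and $\E|J|\lesssim1$ for the remainder. The term is $O_P(R^C/T)=o_P(T^{-1/2})$. Applying \eqref{varJ} to the third term, we obtain
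\[
\sqrt T(\lambda^*-\lambda)=Q_n+o_P(1),\qquad Q_n=\sqrt T\int_\B g_\theta\,(J_0-\E J_0).
\]

Now $g_\theta J_0=w_\lambda|\int_0^Te^{-itx}dW_t|^2/T$. So $Q_n$ is the double Wiener integral over $[0,T]^2$ of $T^{-1/2}k_n(t-s)$, where $k_n(t)=\int_\B w_\lambda(x)\cos(tx)dx$. Integration by parts gives $|k_n(t)|\lesssim1/(1+|t|)$. By Plancherel's theorem and \eqref{wnorm},
\[
\V Q_n=2\int\Big(1-\frac{|t|}T\Big)_+k_n(t)^2dt=2\pi\|w_\lambda\|_{L^2(\B)}^2+O\Big(\frac{R^C\log T}T\Big)\to\frac{2\lambda}{p^2}.
\]
The eigenvalues of $Q_n$ are at most $\pi\sup|w_\lambda|/\sqrt T$ in modulus, which tends to $0$. Part 1 follows from (F1).

\emph{Part 2.} As before, it is enough to consider randomized estimators based on $(X_{t_i})$. If (B) fails, first pass to a subsequence on which $d_n$ is bounded away from zero.

The function $\pi_n(\lambda)=|\Pp_\lambda(\check\lambda>\lambda)-\frac12|$ tends to $0$ at every point of the interval. So $\pi_n(\lambda+T^{-1/2})\to0$ in $L^1$ of every compact subinterval, and hence almost everywhere along a subsequence. Fix a $\lambda$ at which this convergence holds, and take a further subsequence with $I_n(\lambda)/T\to I$.

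Let $\Phi$ be the standard Gaussian distribution function. The event $\{\check\lambda>\lambda+T^{-1/2}\}$ has limiting probability $\Phi(-\check v(\lambda)^{-1/2})$ under $\Pp_\lambda$, and $1/2$ under $\Pp_{\lambda+1/\sqrt T}$. By Lemma \ref{likelihood}, Le Cam's third lemma and the Neyman--Pearson lemma, a test of limiting level $\Phi(z)$ has limiting power at most $\Phi(z+\sqrt I)$ (see \cite[Chapter 15]{vdV}). Thus $\frac12\le\Phi(\sqrt I-\check v(\lambda)^{-1/2})$, that is, $I\,\check v(\lambda)\ge1$. By Proposition \ref{information}, $I\le p^2/(2\lambda)$, and the inequality is strict if (B) fails.
\end{proof}

\end{document}
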